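# Negative Transfer from a Perfect Source in GP-UCB: Linear Regret from One Observation and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Source data tightens the usual regret bound for GP-UCB. We ask what this implies for the regret itself, on finite domains with the standard exploration schedule. For noise standard deviation at most 1/2 and every large horizon $T$, we construct a zero-mean, unit-variance prior on which GP-UCB, started at a uniformly random point, has polylogarithmic Bayesian regret. One source observation of the target function itself makes the regret linear. We then compare transfer with a no-transfer run whose exploration parameter is multiplied by $\lambda$. For $1\le\lambda<2$ the same separation holds with polylogarithmically many source observations. For $\lambda>2$, in any correctly specified Gaussian model with prior variance at most one, no-transfer Bayesian regret $R$ limits the Bayesian regret with transfer to $\sqrt{T(1+R)}$, up to a factor logarithmic in $T$ and the domain size. Priors with non-zero mean attain this limit up to logarithmic factors.

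## 1 Introduction

An experimenter seldom starts from nothing. Earlier measurements are usually available, and it seems wasteful to ignore them. The recognised danger is that they describe a different system, in which case they may mislead the search. When they describe the same system and the model is correct, one expects them to help.

Shilton et al. (2017) gave theoretical support to this expectation in Bayesian optimisation. Their starting point is the guarantee of Srinivas et al. (2012) for the GP-UCB acquisition function,

$$\Pr\left\{R_T\le\sqrt{C_1\beta_T\gamma_TT}+c_0\ \ \forall T\ge1\right\}\ge1-\delta,\tag{1}$$

in which $\gamma_T$ is the maximum information gain. They argue that source data lowers both $C_1$ and $\gamma_T$ for two transfer algorithms, Env-GP and Diff-GP. From this they infer that transfer should be faster on average.

The natural strengthening of their result would compare the two regrets, where they compare two upper bounds. This paper determines how much of that strengthening is possible on finite domains. Our examples use a perfect source, meaning independent noisy observations of the target function. The source is therefore unbiased, and Env-GP computes the exact posterior. Each example is built for a given horizon $T$. Our contributions are:

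- a zero-mean, unit-variance prior on which **one** source observation raises the Bayesian regret from polylogarithmic to linear, when the noise standard deviation is at most 1/2 and the no-transfer run starts at a uniformly random point;
- a sharp threshold when the no-transfer run uses $\lambda\beta_t$ in place of $\beta_t$. For $1\le\lambda<2$, polylogarithmically many source observations cause the same separation. For $\lambda>2$ and any correctly modelled Gaussian source, the Bayesian regret with transfer is $O(\beta_T\sqrt{T(1+R)})$, where $R$ is that of the no-transfer run; and
- priors with non-zero mean that attain the last bound up to logarithmic factors.

## 2 Background

### 2.1 Gaussian Processes

Let $\mathcal X$ be finite and $f\sim\mathrm{GP}(\mu,k)$, with $k(x,x)\le1$ throughout. We call the prior *normalised* if $\mu=0$ and $k(x,x)=1$, as Shilton et al. assume. A query $x_t$ returns $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_a^2)$.

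Let $Y$ be jointly Gaussian with $f$ and independent of the noise. We write $\mu_t(Y)$ and $\sigma_t^2(Y)$ for its posterior mean and variance given $t$ queries and any source data. Adaptively chosen queries give the same posterior as if they had been fixed in advance. We identify a point $x$ with the variable $f(x)$, so a prior can be specified by listing Gaussian variables.

### 2.2 Bayesian Optimisation

Fix $\delta\in(0,1)$ and $\lambda\ge1$. In round $t=1,\dots,T$, the algorithm GP-UCB($\lambda$) queries a maximiser of

$$U_t(x)=\mu_{t-1}(x)+\sqrt{\lambda\beta_t}\,\sigma_{t-1}(x),\qquad \beta_t=2\log\frac{|\mathcal X|\pi^2t^2}{6\delta}.$$

The algorithm of Srinivas et al. (2012) is the case $\lambda=1$. Unless stated otherwise, ties may be broken by any rule that uses past observations and independent randomness. Note that $|\mathcal X|e^{-\beta_t/2}\le t^{-2}$.

### 2.3 Information Gain and Regret

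Let $f^*=\max_xf(x)$ and $r_t=f^*-f(x_t)$. The cumulative regret, squared regret and realised information gain are

$$R_T=\sum_{t\le T}r_t,\qquad Q_T=\sum_{t\le T}r_t^2,\qquad I_T=\tfrac12\log\left|\mathbf I+\sigma_a^{-2}\mathbf K_{A_T}\right|,$$

where $\mathbf K_{A_T}$ is the kernel matrix of the queries. The maximum of $I_T$ over all designs is $\gamma_T$. Expectations include the draw of $f$, so $\mathbb ER_T$ is the Bayesian regret. A superscript $\lambda$ refers to GP-UCB($\lambda$) without source data.

## 3 Negative Transfer in Bayesian Optimisation

A *Gaussian source* is a finite random vector that is jointly Gaussian with $f$ and independent of the target noise. The *transfer run* is GP-UCB(1) with its posterior conditioned exactly on the source, and $\tilde R_T$ denotes its regret. This includes Env-GP (Joy et al., 2016) whenever its noise model is correct. A *perfect source* consists of $N_s$ observations of $f$ at fixed points of $\mathcal X$, with independent $\mathcal N(0,\sigma_a^2)$ noise. The transfer run is then Env-GP with identical source and target functions and no stretching.

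Work since Shilton et al. has mainly sharpened the bounds. Lin et al. (2026) make the dependence on the source size explicit under an additive model. Chandak et al. (2026) give bounds that match up to logarithms for linear bandits on the ball with offline data. Neither compares the actual regrets of two runs on the same problem.

Harm from transfer has been traced to biased data (Cheung and Lyu, 2024) and to poorly estimated task correlations (Hvarfner et al., 2026). Neither cause is present here. Cheon et al. (2026) find empirically that Bayesian optimisation is sensitive to the size of its initial design, even with the true kernel.

The closest comparison of actual regrets is due to Banerjee et al. (2022). For algorithms with their "independence of irrelevant data" property, a warm start has the same regret as replaying each source observation when the algorithm asks for it. Such an algorithm loses no more than it would in $T+N_s$ rounds without the source. Theorem 1 shows that GP-UCB has no such protection. We know of no earlier example in which a perfect source changes its Bayesian regret from polylogarithmic to linear.

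Our main example combines two mechanisms:

- The *trap* is a large family of poor points whose upper confidence bounds stay above $f^*$ once a certain vector has been learned.
- The *switch* lets the first observation decide whether GP-UCB goes on to learn that vector.

Sections 3.1 and 3.2 define these mechanisms and explain them informally. Section 3.3 states the results.

### 3.1 Negative Transfer 1: The Trap

Set

$$L=\lceil20\log T\rceil,\qquad n=L^6,\qquad\beta_0=2n\log2,\qquad\tau=\sqrt{\frac3{4\pi\log2}}\approx0.587,\qquad F=\tau\sqrt{\beta_0}.$$

Let $\mathbf g\in\mathbb R^n$, $\mathbf w,\boldsymbol\xi\in\mathbb R^m$ and $z_0,\dots,z_T$ consist of independent standard normals. Let $V$ be a set of unit vectors in $\mathbb R^m$, let $a,s>0$, and put $\kappa=\sqrt{a^2+s^2}$. The domain contains

$$\begin{aligned}
\text{cube points:}&\quad\tfrac12w_1+\tfrac{\sqrt3}{2\sqrt n}\langle\mathbf u,\mathbf g\rangle,&&\mathbf u\in\{\pm1\}^n,\\
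\text{traps:}&\quad\sqrt{1-\kappa^2}\,w_1+a\langle\mathbf v,\boldsymbol\xi\rangle+sz_i,&&\mathbf v\in V,\ 0\le i\le T.
\end{aligned}$$

This prior is normalised. The best cube point has expected value $F$, and it is cheap to find because the cube spans few dimensions. Our parameters will make all the traps much worse.

A few queries reveal the common factor $w_1$. If little is known about $\boldsymbol\xi$, a trap with an unused index $i$ then has an upper confidence bound of about $\kappa\sqrt{\beta_0}$. We place this below $F$, so the traps are abandoned.

If $\boldsymbol\xi$ is known, the largest such bound becomes $a\max_{\mathbf v}\langle\mathbf v,\boldsymbol\xi\rangle+s\sqrt{\beta_0}$. We place this above $F$. The algorithm then keeps querying traps, because it cannot use up the variables $z_i$.

For $a=s$ and $|V|\approx2^n$, the ratio of the two bounds can approach $\sqrt2$. This is the origin of the threshold $\lambda=2$.

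### 3.2 Negative Transfer 2: The Switch

Let $m$ be a power of two, and let $\mathbf H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$, that is, a scaled Hadamard matrix. For $j=1,\dots,m$, add the points

$$\text{plain points:}\quad w_j,\qquad\qquad\text{keys:}\quad B_j=\tfrac{\sqrt{15}}4(\mathbf H\mathbf w)_j+\tfrac14\xi_j.$$

The prior remains normalised. Points in the same family are independent, whereas points in different families are weakly correlated. An observation in one family therefore slightly lowers every bound in the other, and GP-UCB completes the family that it has started.

Completing the plain points makes the keys unattractive and reveals nothing about $\boldsymbol\xi$. Completing the keys reveals enough about $\boldsymbol\xi$ to open the trap.

### 3.3 Regret Bounds

In Theorems 1, 2 and 4, $T$ is sufficiently large and constants depend only on $\sigma_a$, $\delta$ and $\lambda$.

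**Theorem 1.** *Let $0<\sigma_a\le1/2$. There is a normalised prior with $\log|\mathcal X|=O(\log^6T)$ and $\mathbb Ef^*=\Theta(\log^3T)$, and a non-empty set $\mathcal K\subset\mathcal X$ of $O(\log^4T)$ points, such that:*

*(a) Without source data, if the first query is outside $\mathcal K$ or is uniform on $\mathcal X$, then $\mathbb ER^1_T=O(\log^{23}T)$.*

*(b) With one perfect source observation at a point of $\mathcal K$, with probability at least $1-T^{-2}$,*
$$\tilde R_T\ge(1-o(1))\,T\,\mathbb Ef^*.$$

*Proof.* See appendix A. □

A policy that ignores all observations has Bayesian regret $T\,\mathbb Ef^*$. To first order, the transfer run does no better than that.

Under a normalised prior all points tie in the first round, and a first query at a key plays the same role as the source observation. This is why (a) specifies the first query. With more source data that condition disappears, as does the limit on the noise.

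**Theorem 2.** *Let $\sigma_a>0$ and $1\le\lambda<2$. There is a normalised prior with $\log|\mathcal X|=O(\log^6T)$ and $\mathbb Ef^*=\Theta(\log^3T)$, and a perfect source with $N_s=O(\log^{24}T)$, such that $\mathbb ER_T^\lambda=O(\log^{23}T)$, while $\tilde R_T=\Omega(T\,\mathbb Ef^*)$ with probability at least $1-T^{-2}$.*

*Proof.* See appendix A. □

Above $\lambda=2$, such a separation is impossible.

**Theorem 3.** *Let $\sigma_a>0$ and $\lambda>2$. There are constants $C,C'$, depending only on $\sigma_a$ and $\lambda$, with the following property. For every finite $\mathcal X$, every Gaussian prior with $k(x,x)\le1$, every Gaussian source and every $T\ge2$,*

$$\mathbb E\tilde R_T\le C\sqrt{\beta_TT\left(\mathbb EQ^\lambda_T+\log T\right)}\le C'\beta_T\sqrt{T\left(1+\mathbb ER_T^\lambda\right)}.$$

*Proof.* See appendix A. □

This has the form of (1), with $\gamma_T$ replaced by the squared regret that the no-transfer run actually incurs. It can be informative even when $\gamma_T$ is of order $T$. Its dependence on $T$ and on the no-transfer regret cannot be improved beyond logarithms, however large the constant $\lambda$ is.

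**Theorem 4.** *Let $\sigma_a>0$ and $\lambda\ge1$. For each integer $1\le d\le T/\log T$ there is a prior with non-zero mean, $k(x,x)\le1$ and $\beta_T=\Theta(\log^2T)$, and a perfect source with $N_s=O(d)$, such that*

$$\mathbb ER^\lambda_T=O\big(d\sqrt{\beta_T}\big),\qquad\mathbb E\tilde R_T=\Omega\big(\sqrt{\beta_T\,dT}\big),\qquad\gamma_T=O(d\log T).$$

*Proof.* See appendix A. □

Here the transfer run comes within a factor $O(\sqrt{\log T})$ of the no-transfer bound (1). For small $d$, the no-transfer run is far below that bound.

## 4 Scope of the Results

The examples are asymptotic, and we report no experiments. We have not optimised the powers of $\log T$.

Theorems 1 and 2 use the linear kernel on a finite subset of a high-dimensional sphere, chosen to suit $T$ and the schedule $\beta_t$. We make no such claim for a fixed squared exponential or Matérn kernel on a box. These examples have $\gamma_T$ of order $T$, so they do not contradict (1). They refute the inference from a smaller bound to a smaller regret.

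Theorem 3 covers exact inference in a model where the target is a Gaussian source function plus an independent Gaussian difference. Diff-GP uses a plug-in correction in place of that exact posterior, and we do not analyse it.

## 5 Conclusion

A tighter regret bound does not ensure that transfer helps GP-UCB, even when the source is a single observation of the target. For fixed $\lambda\ge1$, a general comparison with the no-transfer run holds if $\lambda>2$ and fails if $\lambda<2$. Where it holds, it gives $\sqrt{T(1+R)}$ up to logarithmic factors, which is tight over Gaussian priors with arbitrary mean. The case $\lambda=2$ remains open, as does the best comparison for normalised priors when $\lambda>2$.

## A Proof of Theorems 1–4

**Standard facts.** We use the following throughout.

**(F1)** Given the data, $\Pr\{|Y-\mu_t(Y)|>u\,\sigma_t(Y)\}\le e^{-u^2/2}$. Each one-sided probability is at most half of this bound.

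**(F2)** Suppose that finitely many further observations change the posterior of $Y$ from $(\mu,\sigma^2)$ to $(\mu',\sigma'^2)$. If $Y$ and $D>0$ are chosen before these observations, then
$$\Pr\{|\mu'-\mu|>u\sqrt D,\ \ \sigma^2-\sigma'^2\le D\}\le2e^{-u^2/2}.$$
Indeed, each observation moves the mean by a conditionally centred Gaussian whose variance is the drop in posterior variance. Hence $\exp(p(\mu'-\mu)-p^2(\sigma^2-\sigma'^2)/2)$ has mean one. Apply Markov's inequality with $p=\pm u/\sqrt D$.

**(F3)** Without source data, $I_T=\frac12\sum_t\log(1+\sigma_a^{-2}\sigma^2_{t-1}(x_t))$ (Srinivas et al., 2012, Lemma 5.3). Therefore $\sum_t\sigma_{t-1}^2(x_t)\le2(1+\sigma_a^2)I_T$. Discarding observations only increases variances. So in any run, the queries lying in a subspace of dimension $D$ contribute at most $(1+\sigma_a^2)D\log(1+T/\sigma_a^2)$ to this sum.

**(F4)** A maximum of finitely many jointly Gaussian variables, each of variance at most one, has variance at most one. It deviates by more than $u$ from its mean with probability at most $2e^{-u^2/2}$, and the same holds for its median (Boucheron et al., 2013).

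**Common estimates for Theorems 1 and 2.** Both proofs use the domain of section 3.1, and Theorem 1 adds the points of section 3.2. Both choose a margin $\eta\in(0,1)$ and satisfy

$$m=O(n),\quad|V|\le2^n,\quad\tfrac14\le\kappa\le\tau,\quad a\sqrt{2\log|V|}\le F/\sqrt2,\quad\eta^{-1}=O(L^2),\quad a^2=O(\eta).\tag{2}$$

Thus $\beta_0\le\beta_t\le\beta_0+O(L)$, so $\sqrt{\beta_t}=\sqrt{\beta_0}+o(1)$. Also $\eta\sqrt{\beta_0}=\Omega(L)$, and the range $\rho=\max f-\min f$ satisfies $\mathbb E\rho^2=O(\log|\mathcal X|)=O(n)$.

Call $w_1$, the $z_i$, the $\xi_j$, and any plain points and keys *basic variables*. For a given run, let $G$ be the event that the following hold at all times up to $T$.

- **(G1)** Every basic variable is at most $\sqrt L$ in absolute value. The best cube point is within $\sqrt L$ of $F$. Also $\max_{\mathbf v}\langle\mathbf v,\boldsymbol\xi\rangle\le\sqrt{2\log|V|}+\sqrt L$.
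- **(G2)** Every basic variable $Y$ satisfies $\mu_t(Y)^2\le L(1-\sigma_t^2(Y)+1/m)\le2L$.
- **(G3)** $\max_xU_t(x)\ge f^*-\sqrt L$.
- **(G4)** $\mu_t(x)\le f(x)+2\sqrt{\beta_0}\,\sigma_t(x)$ for all $x$.

We claim that $\Pr(G)\ge1-T^{-5}$. Since $e^{-L/2}\le T^{-10}$, (G1) and (G4) follow from (F1), (F4) and union bounds. For (G2), apply (F2) from the prior with each $D\in\{1/m,2/m,\dots,1\}$. For (G3), (F1) shows that $f^*>\max_xU_t(x)$ has posterior probability below $1/2$. The posterior median of $f^*$ is therefore at most $\max_xU_t(x)$, and (F4) applies.

On $G$, every trap has value at most $a\sqrt{2\log|V|}+3\sqrt L$. Hence $f^*$ is attained on the cube, every point outside the cube has regret at least $F/4$, and

$$|f^*-F|\le\sqrt L,\qquad U_t(x_t)\ge F-2\sqrt L.\tag{3}$$

In particular, $\mathbb Ef^*=F+O(\sqrt L)=\Theta(\log^3T)$.

**Lemma 1 (closed trap).** *Suppose that $\sqrt\lambda(\kappa+2\eta)\le\tau$, and that on $G$ the no-transfer run queries no key. Then $\mathbb ER_T^\lambda=O(L^{23})$.*

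*Proof.* We first show that on $G$ the number of trap queries is at most
$$N=\left\lceil\frac{(1+\sigma_a^2)\log(2/\eta)}{\kappa\eta}\right\rceil=O(L^2\log L).$$

Suppose that $x_t$ is a trap and that $\ell\le N$ trap queries precede it. No other query involves $\boldsymbol\xi$. Its prior and posterior covariances therefore differ by a matrix of rank at most $\ell$, with eigenvalues in $[0,1]$. Summing (G2) over the $\xi_j$ gives $\|\mu_{t-1}(\boldsymbol\xi)\|^2\le L(\ell+1)$. By (G2) and (2),
$$\mu_{t-1}(x_t)\le2\sqrt{2L}+a\sqrt{L(N+1)}=O(\sqrt{L\log L})=o(\eta\sqrt{\beta_0}).$$
Now (3) forces $\sigma_{t-1}(x_t)\ge\tau/\sqrt\lambda-\eta\ge\kappa+\eta$.

This has two consequences. First, $\sigma_{t-1}(x_t)\le\sigma_{t-1}(w_1)+\kappa$, so $\sigma_{t-1}(w_1)\ge\eta$. Second, the posterior variance of $x_t$ given $w_1$ is at most $\kappa^2$, so
$$\frac{\mathrm{Cov}_{t-1}(x_t,w_1)^2}{\sigma^2_{t-1}(w_1)}\ge\sigma_{t-1}^2(x_t)-\kappa^2\ge2\kappa\eta.$$
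The query therefore multiplies the variance of $w_1$ by at most $1-2\kappa\eta/(1+\sigma_a^2)$. After $N$ trap queries this variance is at most $\eta^2/4$, and the first consequence rules out another.

On $G$, the queries thus span $O(n)$ dimensions. Let $E_t$ be the event that $|f-\mu_{t-1}|\le\sqrt{\beta_t}\,\sigma_{t-1}$ everywhere. Then $\Pr(E_t^c)\le t^{-2}$, and on $E_t$ we have $r_t\le(1+\sqrt\lambda)\sqrt{\beta_t}\,\sigma_{t-1}(x_t)$. By (F3), on $G$,
$$\sum_tr_t^2\mathbf 1_{E_t}\le W,$$
where $W\ge1$ is deterministic and $W=O(n^2L)$.

On $G$, every non-zero regret is at least $\Delta=\min\{1,\min_j|g_j|/\sqrt n\}$. Hence
$$\sum_tr_t\mathbf 1_{E_t}\le\min\{W/\Delta,\sqrt{TW}\}\le W\min\{1/\Delta,T\}.$$
Since $\Pr\{\Delta\le y\}\le n^{3/2}y$, the last expression has mean at most $W(1+n^{3/2}\log T)=O(L^{23})$. By Cauchy–Schwarz, the events $E_t^c$ and $G^c$ add at most $\sqrt{\mathbb E\rho^2}\,(\sum_{t\le T}t^{-1}+T^{-3/2})=O(L^4)$. □

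**Lemma 2 (open trap).** *In the transfer run, fix $t_0\le m$ and let $\hat{\mathbf v}\in V$ maximise $\mu_{t_0}(\langle\mathbf v,\boldsymbol\xi\rangle)$. Suppose that with probability at least $1-T^{-3}$,*
$$a\,\mu_{t_0}(\langle\hat{\mathbf v},\boldsymbol\xi\rangle)+s\sqrt{\beta_0}\ge F+3\eta\sqrt{\beta_0}.\tag{4}$$
*Suppose also that the source involves none of $z_1,\dots,z_T$. Then with probability at least $1-T^{-2}$,*
$$\tilde R_T\ge\big(T-O(L^{11})\big)\big(F-a\sqrt{2\log|V|}-4\sqrt L\big).$$

*Proof.* By (F2) with $D=1$, the posterior mean of $\langle\hat{\mathbf v},\boldsymbol\xi\rangle$ stays within $\sqrt L$ of its value at $t_0$, except with probability $2T^{-9}$. Assume this event, together with $G$ and (4).

In each round $t>t_0$, some $z_i$ has appeared in no observation. The trap $(\hat{\mathbf v},i)$ then has posterior standard deviation at least $s$. Using (4), (G2) and (3),
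$$U_t(x_t)\ge F+3\eta\sqrt{\beta_0}-3\sqrt L\ge f^*+2\eta\sqrt{\beta_0}.$$
On the other hand, (G4) gives $U_t(x_t)\le f^*+4\sqrt{\beta_0}\,\sigma_{t-1}(x_t)$. Hence $\sigma_{t-1}(x_t)\ge\eta/2$.

The points other than traps span $O(n)$ dimensions. By (F3), they are queried $O(nL/\eta^2)=O(L^{11})$ times after round $t_0$. Every trap has regret at least $F-a\sqrt{2\log|V|}-4\sqrt L$, which proves the lemma. □

**Theorem 1:** Let $m$ be the power of two in $[L^4,2L^4)$, and let $\mathcal K$ be the set of keys. Take
$$V=\{\pm m^{-1/2}\}^m,\qquad a=\tfrac1{64}\sqrt{m/\beta_0},\qquad\eta=a^2,\qquad\kappa=\tau-2\eta,\qquad s=\sqrt{\kappa^2-a^2}.$$
Then (2) holds, and $a\sqrt{2\log|V|}=O(L)=o(F)$.

The keys are independent. The covariance of a key with a cube point, a plain point or a trap has absolute value at least $m^{-1/2}$ times $\sqrt{15}/8$, $\sqrt{15}/4$ or $(\sqrt{15(1-\kappa^2)}-a)/4$, respectively. Therefore
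$$|k(x,B_j)|\ge\frac1{3\sqrt m}\qquad\text{for all }x\notin\mathcal K\text{ and all }j.\tag{5}$$

*Part (a).* Suppose that $x_1\notin\mathcal K$, and work on $G$. For $t\ge2$, (5) gives $D:=1-\sigma^2_{t-1}(B_j)\ge1/(12m)$. By (G2),
$$U_t(B_j)\le\sqrt{13LD}+\sqrt{\beta_t}\,(1-D/2)<\sqrt{\beta_t},$$
since $\beta_tD=\Omega(L^2)$.

Until a key is queried, every unqueried plain point $w_i$ with $i\ge2$ keeps its prior distribution, so $U_t(w_i)=\sqrt{\beta_t}$. A first query to a key can therefore occur only after all of $w_2,\dots,w_m$ have been queried.

At that time, under the posterior, $w_2,\dots,w_m$ are independent of one another and of $(w_1,\boldsymbol\xi)$. Each has variance at most $\sigma_a^2/(1+\sigma_a^2)\le1/5$. Hence
$$\sigma_{t-1}^2(B_j)\le\tfrac{15}{16}\cdot\tfrac15+\tfrac1m+\tfrac1{16}=\tfrac14+\tfrac1m.$$
With (G2), this gives $U_t(B_j)\le(\frac12+o(1))\sqrt{\beta_0}<F-2\sqrt L$, because $\tau>1/2$. By (3), no key is ever queried, and Lemma 1 applies with $\lambda=1$.

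A uniform first query is a key with probability at most $m2^{-n}$, independently of $f$. This adds at most $m2^{-n}T\,\mathbb E\rho=o(1)$ to the Bayesian regret.

*Part (b).* Generate in advance the value $Y_j$ returned by the first observation of each key, including the source observation. The $Y_j$ are independent $\mathcal N(0,1+\sigma_a^2)$ variables. Since $\sqrt{2/\pi}>0.79$, (F1) and (F4) show that with probability at least $1-T^{-3}$,
$$\max_j|Y_j|\le2\sqrt L,\qquad\sum_j|Y_j|\ge0.79\,m\sqrt{1+\sigma_a^2}.$$
Assume both inequalities.

Suppose that the data so far consists of one observation at each key $B_j$, $j\in J$, where $J$ is a non-empty proper subset of $\{1,\dots,m\}$. This is true in round 1. Every unobserved key has $U_t=\sqrt{\beta_t}$. For any other point $x$, write $k_j=k(x,B_j)$. Using $\sqrt{1-y}\le1-y/2$,
$$U_t(x)\le\sqrt{\beta_t}+\frac1{1+\sigma_a^2}\sum_{j\in J}|k_j|\Big(|Y_j|-\tfrac12\sqrt{\beta_t}\,|k_j|\Big)<\sqrt{\beta_t}.$$
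The last inequality holds because some $k_j$ with $j\in J$ is non-zero, and every non-zero $k_j$ satisfies $\sqrt{\beta_t}\,|k_j|=\Omega(L)$. By induction, the first $m-1$ queries are the remaining keys.

Take $t_0=m-1$. Then $\mu_{t_0}(\xi_j)=Y_j/(4(1+\sigma_a^2))$, so
$$a\,\mu_{t_0}(\langle\hat{\mathbf v},\boldsymbol\xi\rangle)\ge a\sqrt m/8=8\eta\sqrt{\beta_0}.$$
Also $s\ge\kappa-a^2/\kappa\ge\tau-4\eta$. Thus (4) holds, and Lemma 2 gives $\tilde R_T\ge(1-o(1))TF$. □

**Theorem 2:** Use only the cube and the traps. Since $\lambda<2$, there is a constant $a$ with $\tau/2<a<\tau/\sqrt{2\lambda}$. Set $s=a$, so that $\kappa=\sqrt2a$. Choose constants $\eta,\varepsilon>0$ such that
$$\sqrt\lambda(\kappa+2\eta)\le\tau,\qquad a(2-2\varepsilon)\ge\tau+3\eta.$$

Choose a constant $q=2^p$ for which the expected maximum of $q$ independent standard normals is at least $(1-\varepsilon/2)\sqrt{2\log q}$. Put $J=\lfloor n/p\rfloor$ and $m=Jq$, and divide the coordinates of $\boldsymbol\xi$ into $J$ blocks of size $q$. Let $V$ consist of the vectors with one entry $J^{-1/2}$ in each block and zeros elsewhere. Then $|V|=q^J\le2^n$ and (2) holds. There are no keys, so Lemma 1 gives $\mathbb ER_T^\lambda=O(L^{23})$.

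To define the source, fix $\mathbf v_0\in V$. Observe the trap $(\mathbf v,0)$ exactly $n^3$ times for every $\mathbf v\in V$ that differs from $\mathbf v_0$ in at most one block. Thus $N_s=O(n^4)=O(L^{24})$.

For any $\mathbf v\in V$, the variable $a\langle\mathbf v-\mathbf v_0,\boldsymbol\xi\rangle$ is a sum of at most $J$ differences of observed traps. Its posterior standard deviation is therefore at most $2J\sigma_an^{-3/2}=O(n^{-1/2})$. Apply (F1) to all these variables with $u=2\sqrt{\beta_0}$, and to $\langle\mathbf v_0,\boldsymbol\xi\rangle$ with $u=\sqrt L$. Except with probability $2T^{-10}$, every $\mu_0(\langle\mathbf v,\boldsymbol\xi\rangle)$ is within $O(\sqrt L)$ of $\langle\mathbf v,\boldsymbol\xi\rangle$.

Moreover,
$$\mathbb E\max_{\mathbf v}\langle\mathbf v,\boldsymbol\xi\rangle\ge(1-\varepsilon/2)\sqrt{2J\log q}=(1-\varepsilon/2-o(1))\sqrt{\beta_0}.$$
By (F4), $\mu_0(\langle\hat{\mathbf v},\boldsymbol\xi\rangle)\ge(1-2\varepsilon)\sqrt{\beta_0}$ with probability at least $1-T^{-3}$. This gives (4) with $t_0=0$. Lemma 2 and (2) now give $\tilde R_T\ge TF/4$ for large $T$. □

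**Theorem 3:** We first show that a run can gain information only by incurring regret. The proof uses the standard device of bounding mutual information by the divergence from a mixture (Yang and Barron, 1999).

**Lemma 3.** *Every policy without source data satisfies*
$$\mathbb EI_T\le\frac{\mathbb EQ_T}{2\sigma_a^2}+\tfrac12\log(1+T/\sigma_a^2)+\tfrac12.$$

*Proof.* Condition on the policy's random seed. Let $p(\mathbf y\mid f)$ and $p(\mathbf y)$ be the conditional and marginal densities of its observations. Factoring both over the rounds and using (F3) gives $\mathbb EI_T=\mathbb E\log(p(\mathbf y\mid f)/p(\mathbf y))$.

Let $q_\theta$ be the density of $T$ independent $\mathcal N(\theta,\sigma_a^2)$ variables, and let $q$ be its mixture over $\theta\sim\mathcal N(\mathbb Ef^*,1)$. Since $\mathrm{KL}(p\,\|\,q)\ge0$,
$$\mathbb EI_T\le\mathbb E\log\frac{p(\mathbf y\mid f)}{q_{f^*}(\mathbf y)}+\mathbb E\log\frac{q_{f^*}(\mathbf y)}{q(\mathbf y)}.$$
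The first term equals $\mathbb E\sum_t(r_t^2-2r_t\epsilon_t)/(2\sigma_a^2)=\mathbb EQ_T/(2\sigma_a^2)$.

In the second term, $q_\theta/q$ is the ratio of the posterior density of $\theta$ to its prior density in the mixture model. It is therefore at most $\sqrt{1+T/\sigma_a^2}\,\exp((\theta-\mathbb Ef^*)^2/2)$. Finally, $\mathrm{Var}f^*\le1$ by (F4). □

Now run GP-UCB($\lambda$) without the source, which we call the *reference run*, alongside the transfer run. Use the same $f$, with independent noise and independent seeds. Tildes mark the transfer run, $I_T$ belongs to the reference run, and $\beta=\beta_T$.

Choose $\varepsilon\in(0,1)$ so that $b^2=(1+\varepsilon)/(1-\varepsilon)$ satisfies $b^2+1<\lambda$. This is where $\lambda>2$ is needed. For $T/2<j\le T$ we have $\beta_j\ge\beta-4\log2$, and $\beta\ge4\log T$. So there are $c>0$ and $T_0$, depending only on $\lambda$, such that for $T\ge T_0$,
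$$\sqrt{\lambda\beta_j}\ge\big(\sqrt{b^2+1}+c\big)\sqrt\beta.\tag{6}$$
Assume for now that $T\ge T_0$.

*Step 1: comparing confidence bounds.* Fix $t$ and $j\in(T/2,T]$. Write $(\mu,\sigma)$ for the reference posterior before round $j$, and $(\tilde\mu,\tilde\sigma)$ for the transfer posterior before round $t$. Write $(\hat\mu,\hat\sigma)$ for the posterior given both sets of data, including the source. Consider the following statements at a point $x$:

1. If $\tilde\sigma^2-\hat\sigma^2\le\varepsilon^2\tilde\sigma^2$, then $\tilde\mu\le\hat\mu+\varepsilon\sqrt\beta\,\tilde\sigma$.
2. $\hat\mu+b\sqrt\beta\,\hat\sigma\le\mu+\sqrt{(b^2+1)\beta}\,\sigma$.
3. $\mu\le f(x)+\sqrt\beta\,\sigma$.

Statement 1 fails with probability at most $2e^{-\beta/2}$. To see this, reveal the reference observations after the transfer data and apply (F2); the case $\tilde\sigma=0$ is trivial. Statement 3 fails with probability at most $e^{-\beta/2}$, by (F1).

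For statement 2, let $\bar\Phi$ be the standard normal tail, and let $A$ be the event $f(x)>\mu+\sqrt{(b^2+1)\beta}\,\sigma$. Conditioning on the reference data gives $\Pr(A)\le\bar\Phi(\sqrt{(b^2+1)\beta})$. Whenever statement 2 fails, the probability of $A$ given both sets of data is at least $\bar\Phi(b\sqrt\beta)$. The failure probability is therefore at most
$$\frac{\bar\Phi(\sqrt{(b^2+1)\beta})}{\bar\Phi(b\sqrt\beta)}\le e^{-\beta/2},$$
because $e^{u^2/2}\bar\Phi(u)$ is decreasing.

Let $H_t$ be the event that statements 1–3 hold for all $x$ and all $j\in(T/2,T]$, and that $f\le\tilde U_t$ everywhere. A union bound gives $\Pr(H_t^c)\le4/T+t^{-2}$.

*Step 2: bounding the variance of one query.* From now on, let $j\in(T/2,T]$ minimise $\sigma_{j-1}(x_j)$ in the reference run, and call the minimum $u$. This random choice is permitted because $H_t$ covers every $j$. By (F3), $Tu^2\le4(1+\sigma_a^2)I_T$.

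Suppose that $H_t$ holds, and that $\tilde\sigma^2-\hat\sigma^2\le\varepsilon^2\tilde\sigma^2$ at $x=\tilde x_t$. Then $(1+\varepsilon)\tilde\sigma\le b\hat\sigma$. Statements 1 and 2, together with (6), give
$$\tilde U_t(x)\le\hat\mu(x)+b\sqrt\beta\,\hat\sigma(x)\le U_j(x)-c\sqrt\beta\,\sigma(x).$$
Each run maximises its own confidence bound. Using statement 3 at $x_j$,
$$f(x_j)\le\tilde U_t(x_j)\le\tilde U_t(x)\le U_j(x_j)-c\sqrt\beta\,\sigma(x)\le f(x_j)+(1+\sqrt\lambda)\sqrt\beta\,u-c\sqrt\beta\,\sigma(x).$$
Thus $\sigma(x)\le(1+\sqrt\lambda)u/c$. Since $(1-\varepsilon^2)\tilde\sigma^2\le\hat\sigma^2\le\sigma^2$, we obtain $\tilde\sigma^2(x)\le C_2u^2$, with $C_2$ depending only on $\lambda$. In all cases, therefore,
$$\tilde\sigma^2(\tilde x_t)\le C_2u^2+\varepsilon^{-2}\big(\tilde\sigma^2(\tilde x_t)-\hat\sigma^2(\tilde x_t)\big)+\mathbf 1_{H_t^c}.\tag{7}$$

*Step 3: summing over the rounds.* For a multiset $P$ of points, put $\Gamma(P)=\frac12\log|\mathbf I+\sigma_a^{-2}\tilde{\mathbf K}_P|$, where $\tilde{\mathbf K}$ is the covariance given the source. Let $P$ contain the $T$ transfer queries, and let $P'$ contain the first $j-1$ reference queries. The chain rule for determinants gives, on every sample path,
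$$\begin{aligned}
\sum_t\big(\tilde\sigma^2(\tilde x_t)-\hat\sigma^2(\tilde x_t)\big)&\le(1+\sigma_a^2)\sum_t\log\frac{\sigma_a^2+\tilde\sigma^2(\tilde x_t)}{\sigma_a^2+\hat\sigma^2(\tilde x_t)}\\
&=2(1+\sigma_a^2)\big[\Gamma(P)+\Gamma(P')-\Gamma(P\uplus P')\big]\\
&\le2(1+\sigma_a^2)I_T.
\end{aligned}$$
The last line uses $\Gamma(P)\le\Gamma(P\uplus P')$ and $\tilde{\mathbf K}\preceq\mathbf K$. Summing (7) and applying Lemma 3 yields
$$\mathbb E\sum_t\tilde\sigma^2_{t-1}(\tilde x_t)=O(1+\mathbb EI_T)=O(\mathbb EQ_T^\lambda+\log T).\tag{8}$$
For $2\le T<T_0$ the left side is at most $T_0$, so (8) holds there too.

*Step 4: passing to regret.* We use the decomposition of Russo and Van Roy (2014):
$$\tilde r_t\le\max_x\big(f(x)-\tilde U_t(x)\big)_++\tilde U_t(\tilde x_t)-f(\tilde x_t).$$
The first term has mean at most $|\mathcal X|e^{-\beta_t/2}\le t^{-2}$. The remainder has mean $\sqrt{\beta_t}\,\mathbb E\tilde\sigma_{t-1}(\tilde x_t)$. Cauchy–Schwarz and (8) prove the first inequality of the theorem.

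For the second inequality, let $Z_t=\max_x|f(x)-\mu_{t-1}(x)|$ in the reference run. Then $r_t\le\sqrt{\lambda\beta}+2Z_t$, so
$$r_t^2\le(2+\sqrt\lambda)\sqrt\beta\,r_t+(2+\sqrt\lambda)^2Z_t^2\mathbf 1\{Z_t>\sqrt\beta\}.$$
Integrating the Gaussian tail gives $\mathbb E[Z_t^2\mathbf 1\{Z_t>\sqrt\beta\}]\le2|\mathcal X|\sqrt\beta\,e^{-\beta/2}\le2\sqrt\beta/T^2$. Hence $\mathbb EQ_T^\lambda=O(\sqrt\beta\,(1+\mathbb ER_T^\lambda))$. Both $\sqrt\beta$ and $\log T$ are at most $\beta$, which completes the proof. □

**Theorem 4:** The example uses the observation of Lattimore and Szepesvári (2017) that optimism neglects informative points once they are known to be poor. Here the source supplies that knowledge.

Let $|\mathcal X|=2^{L^2}$ and $\Lambda=\sqrt{\beta_T}$. Then $\Lambda=\Theta(L)$, and $\sqrt{\beta_t}=(1-o(1))\Lambda$ uniformly in $t\le T$. Put $\varepsilon=\sigma_a\sqrt{d/T}=o(1)$ and $M=\lceil4096\lambda(\frac14+\sigma_a^2)\rceil$. For $i\le d$ and $j\le M$, take independent standard normals $\theta_i$ and $z_{ij}$, and define the points
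$$P_i=\varepsilon\Big(\theta_i-\frac\Lambda2\Big),\qquad Y_{ij}=-\frac\Lambda4+\frac{z_{ij}}2+\frac{\theta_i}{16},\qquad Z_{ij}=-\frac\Lambda4+\frac{z_{ij}}8.$$
All remaining points have $f=0$, so a point with $U_t<0$ is never queried. The kernel has rank $O(d)$, which gives $\gamma_T=O(d\log T)$.

By (F1) and (F2), in either run the following holds except with probability $O(T^{-8})$: all the $\theta_i$ and $z_{ij}$, and their posterior means at all times, are at most $\sqrt L=o(\Lambda)$ in absolute value. The exceptional event contributes $o(1)$ to the Bayesian regret, by Cauchy–Schwarz. We work outside it, so that $f^*=0$.

*Without the source.* While $Y_{ij}$ and $Z_{ij}$ are both unqueried,
$$U_t(Y_{ij})\ge\big(\sqrt\lambda/2-1/4-o(1)\big)\Lambda.$$
This exceeds zero, $U_t(Z_{ij})$ and every $U_t(P_{i'})$. So $Z_{ij}$ is not queried before $Y_{ij}$, and no $P_{i'}$ is queried before all the $Y_{ij}$ have been.

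After that, averaging one observation from each $Y_{ij}$ over $j$ estimates $\theta_i$. This shows that
$$\sigma_{t-1}^2(\theta_i)\le\frac{256(\frac14+\sigma_a^2)}M\le\frac1{16\lambda}.$$
Consequently $U_t(P_i)\le\varepsilon(\sqrt L-\Lambda/4)<0$, and no $P_i$ is ever queried.

A point $Y_{ij}$ or $Z_{ij}$ that has been queried at least $25\lambda\sigma_a^2$ times has $U_t\le-\Lambda/4+\sqrt L+\Lambda/5<0$. There are therefore $O(d)$ suboptimal queries, each with regret at most $\Lambda$. Thus $\mathbb ER_T^\lambda=O(d\Lambda)$.

*With the source.* Let the source consist of $\lceil4096\sigma_a^2\rceil$ observations of each $Z_{ij}$. Then $\sigma_0(z_{ij})\le1/8$, so every $Y_{ij}$ and $Z_{ij}$ has posterior standard deviation at most $1/8$. Their confidence bounds are at most $-\Lambda/8+\sqrt L<0$, and they are never queried. Hence $\theta_i$ is observed only through $P_i$.

In every round, some $P_i$ has been queried fewer than $T/d=\sigma_a^2/\varepsilon^2$ times. For this $i$ we have $\sigma^2_{t-1}(\theta_i)\ge1/2$, so
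$$U_t(P_i)\ge\varepsilon\Lambda\big(1/\sqrt2-1/2-o(1)\big)>0.$$
Every query is therefore one of the $P_i$, and each has regret at least $\varepsilon\Lambda/3$. Thus $\tilde R_T\ge\sigma_a\Lambda\sqrt{dT}/3$ outside the exceptional event. □
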